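# A criterion for exact simulation of diffusion sample paths from linear measurements of the drift, with applications

Claude

*Autonomous unpublished manuscript*

*Keywords:* exact simulation; oracle complexity; rejection sampling; stochastic currents; winding number

We determine when the whole path of a diffusion with known, possibly degenerate, diffusion coefficient can be simulated exactly after finitely many linear measurements of its drift. The unknown part of the drift acts through the noise and ranges over the unit ball of an arbitrary separable Banach space of bounded drifts. We prove that an algorithm exists if and only if the Itô integral is almost surely a bounded functional on that space, and that retrospective Poisson rejection sampling then succeeds. We show that the condition fails for $C^1$ drifts with additive noise in every dimension $d\ge2$. For additive noise of size $\varepsilon$ and Hölder exponent $\gamma>\min(d,2)/2$, we find the optimal order $T\varepsilon^{-2/(2\gamma+1)}$ of the number of drift evaluations on $[0,T]$. Throughout, we count measurements of the drift and not arithmetic operations.

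## 1. Introduction

Monte Carlo methods for diffusion models usually have access to the drift only through a subroutine. Consider the stochastic differential equation (SDE)

$$dX_t=\{b(X_t)+\sigma(X_t)\alpha(X_t)\}\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathbf R^d,\ t\in[0,T].\tag{1}$$

Here $B$ is a $p$-dimensional Brownian motion, $b$ and $\sigma$ are known Lipschitz functions, and $\alpha$ is supplied by the subroutine. We take $\sigma$ as known because the quadratic variation of one path displays $\sigma\sigma^\top$ at a continuum of points.

The exact algorithm of Beskos and Roberts (2005) and of Beskos, Papaspiliopoulos and Roberts (2006), hereafter BPR, does more than sample $X_T$. After finitely many evaluations it has no further use for the drift, and the rest of the path is drawn from Brownian or Bessel bridges. The construction requires unit diffusion coefficient and a gradient drift, so that Itô's lemma removes the stochastic integral from Girsanov's formula. Later work relaxed the growth conditions (Beskos *et al.* 2008; Chen and Huang 2013) but kept this device. It is natural to ask which restrictions belong to the method and which belong to the problem.

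For values at prescribed times much is now known. Blanchet and Zhang (2020) used the rough path constructions of Blanchet *et al.* (2017) to treat smooth elliptic diffusions, with infinite mean running time. Their algorithm for additive noise already relies on pathwise control of the stochastic integral. Blanchet, Jin and Liu (2026) obtain finite expected work for uniformly elliptic diffusions with bounded $C^1$ coefficients. Chen *et al.* (2026) apply rejection sampling on path space to Langevin dynamics. These papers give sufficient conditions. Keane and O'Brien (1994) and Jacob and Thiery (2015) give existence criteria for the different problems of Bernoulli factories and non-negative unbiased estimators.

Our main result, Theorem 1, is a necessary and sufficient condition for whole paths. Let $\alpha$ range over the unit ball of any separable Banach space of bounded drifts, and allow adaptive, randomized measurements by arbitrary continuous linear functionals. An exact algorithm exists precisely when $\alpha\mapsto\int\alpha\,dB$ is almost surely bounded on the ball. In that case a Poisson rejection sampler of the BPR type works, using only the values of the drift and the functionals that define its norm. Otherwise, even non-negative importance weights do not help. No ellipticity or Markov property is needed. In this sense the retrospective method is universal.

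The condition is a statement about stochastic currents, whose Sobolev regularity was studied by Flandoli *et al.* (2005, 2009). Rough path theory (Lyons 1998) verifies it for additive noise and $C^{1+\delta}$ drifts. We prove that it fails for $C^1$ drifts when $d\ge2$. Thus, in the class of Blanchet, Jin and Liu, every finite-dimensional distribution can be simulated exactly but the path cannot. We also find the optimal number of evaluations when the noise is small, the regime in which BPR found their algorithm to be slow.

Section 2 states the criterion, and Sections 3 and 4 prove its two directions. Section 5 concerns efficiency and Section 6 treats $C^1$ drifts. Section 7 discusses what remains open. Auxiliary proofs are in the Appendix.

## 2. Exact algorithms and the criterion

Let $Y$ be the coordinate process on $C([0,T],\mathbf R^p)$, let $\mathbb W$ be Wiener measure, and let $(\mathcal F_t)$ be the augmented filtration. A *drift* is a bounded, progressively measurable, $\mathbf R^p$-valued functional $\alpha_t(Y)$. The law $\mathbb Q_\alpha$ of the solution of $dY_t=\alpha_t(Y)\,dt+dB_t$, $Y_0=0$, has density $L_T(\alpha)$ with respect to $\mathbb W$, where

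$$L_t(\alpha)=\exp\Big\{I_t(\alpha)-\frac12\int_0^t|\alpha_s|^2\,ds\Big\},\qquad I_t(\alpha)=\int_0^t\alpha_s\cdot dY_s.\tag{2}$$

To recover (1), let $X$ solve $dX=b(X)\,dt+\sigma(X)\,dY$ and put $\alpha_t(Y)=\alpha(X_t)$. A draw from $\mathbb Q_\alpha$ gives a draw of $X$. If $\sigma$ has rank $p$ everywhere, then $X$ also determines $Y$ and the two problems are equivalent.

Let $V$ be a separable real Banach space whose elements specify drifts, linearly, with $|\alpha_t(Y)|\le\|\alpha\|$. Write $V_1$ for its unit ball. A *measurement* is an element of the dual $V^*$, which carries its weak* Borel $\sigma$-field. In particular, each component of a value of the drift is a measurement.

An *algorithm* starts from a random seed $U$, whose law does not depend on $\alpha$. At step $n$, as a Borel function of $U$ and the earlier answers, it does one of two things. Either it chooses $\ell_n\in V^*$ and receives $\ell_n(\alpha)$, or it stops and returns a path $\hat Y$. We require that the number $N$ of measurements be almost surely finite for every $\alpha\in V_1$.

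The algorithm is *exact* if $\hat Y\sim\mathbb Q_\alpha$ for every $\alpha\in V_1$. It is *properly weighted* if it also returns a number $w\ge0$ such that $\mathrm E[w;\hat Y\in A]=\mathbb Q_\alpha(A)$ for every Borel set $A$ and every $\alpha\in V_1$.

A weak* compact set $K\subset V^*$ is *norming* if $\|\alpha\|=\max_{\ell\in K}|\ell(\alpha)|$ for all $\alpha$. Consider, for example, the space $C_0^1$ of functions that vanish at infinity together with their first derivatives. Here $K$ may consist of zero and the point evaluations of $\alpha$ and of its first derivatives.

Fix a countable dense $\mathbf Q$-linear subspace of $V$, and let $D$ be its intersection with $V_1$. Since $I_T$ is continuous in probability, $\sup_D|I_T|$ does not depend on this choice, up to null sets.

**Theorem 1.** *The following are equivalent.*

(i) *There is an exact algorithm.*

(ii) *There is a properly weighted algorithm.*

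(iii) $\sup_{\alpha\in D}|I_T(\alpha)|<\infty$, $\mathbb W$*-almost surely.*

(iv) *For every norming set $K$, the Exact Algorithm of Section 3 is well defined and exact. It uses only values of the drift and measurements in $K$.*

The implications (iv) ⇒ (i) ⇒ (ii) are immediate. Two examples illustrate condition (iii).

First, let $\alpha_t=\alpha(Y_t)$ and let $V$ be the completion of the gradients of test functions in the norm $\max(\|\alpha\|_\infty,\|\operatorname{div}\alpha\|_\infty)$. Itô's lemma gives

$$I_T(\alpha)=\int_0^1\alpha(sY_T)\cdot Y_T\,ds-\frac12\int_0^T\operatorname{div}\alpha(Y_t)\,dt,$$

so (iii) holds. This is the mechanism used by BPR.

Second, let $V$ consist of deterministic functions of time. Then (iii) says that a Gaussian process is bounded. By Talagrand (1987), exact simulation is possible precisely when $V_1$ admits a majorizing measure for the $L^2[0,T]$ metric.

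## 3. The case when the Itô integral is bounded

We begin with a proposition proved in the Appendix.

**Proposition 1.** *Almost surely on the event $\{\sup_D|I_T|<\infty\}$, we have $\sup_{t\le T}\sup_D|I_t|<\infty$.*

Assume (iii). Then $I_t$ extends from $D$ to an element of $V^*$, for all $t$ simultaneously. For each $\alpha\in V$, this extension is a version of the stochastic integral.

The space $V$ embeds isometrically in $C(K)$. By the Hahn–Banach and Riesz theorems, every $I\in V^*$ can therefore be written as

$$I(\alpha)=\int_K\ell(\alpha)\,m(d\ell),\qquad |m|(K)=\|I\|.\tag{3}$$

We may choose $m$ as a Borel function of $I$. Indeed, $m\mapsto I$ is a continuous surjection between the two unit balls, which are compact and metrizable in their weak* topologies. Such a map has a Borel right inverse (Parthasarathy 1967, Chapter I), and we extend this by homogeneity.

Equation (3) takes the place of Itô's lemma. It writes the stochastic integral as an ordinary integral against a measure that depends on the proposed path but not on the drift.

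### 3.1. The Poisson step

Suppose that a target law has density

$$L=\exp\Big\{\int_K a(s)\,m(ds)-\int_Jq(t)\,dt\Big\}$$

with respect to a proposal law. The signed measure $m$ and the interval $J$ are known functions of the proposal. The functions $a$ and $q$ can be evaluated pointwise, and satisfy $|a|\le1$ and $0\le q\le M$. Assume that $|m|(K)\le\Lambda$ and $M|J|\le\Lambda$ for a constant $\Lambda$. Write $m=\varsigma|m|$ with $\varsigma=\pm1$.

**Poisson Step**

1. *Draw a proposal. With probability $1-\exp\{|m|(K)-\Lambda\}$, reject it and start again.*
2. *Draw independent Poisson processes on $K\times[0,2]$ and $J\times[0,M]$, with intensities $|m|\otimes\mathrm{Leb}$ and $\mathrm{Leb}$.*
3. *If the first has a point below the graph of $1-\varsigma a$, or the second has a point below the graph of $q$, go to step 1.*
4. *Output the proposal.*

**Lemma 1.** *The output has the target law, and the mean number of evaluations of $a$ and $q$ is at most $3\Lambda e^\Lambda$.*

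*Proof.* As in Theorem 1 of BPR, the conditional probability of acceptance is

$$e^{|m|(K)-\Lambda}\exp\Big\{-\int_K(1-\varsigma a)\,d|m|-\int_Jq\,dt\Big\}=e^{-\Lambda}L.$$

So the output has the target law, and the number of trials has mean $e^\Lambda$. Each trial uses at most $3\Lambda$ points on average. Wald's identity completes the proof. □

### 3.2. The algorithm

Put $\tau_0=0$ and $\tau_n=T\wedge\inf\{t:\|I_t\|>n\}$. The process $\|I_t\|$ is a countable supremum of continuous adapted processes. Hence $\tau_n$ is a stopping time and $\|I_{\tau_n}\|\le n$.

**Exact Algorithm**

1. *Set $n=1$.*
2. *Keep the current path up to time $\tau_{n-1}$, and propose Brownian continuations of it.*
3. *Select one by the Poisson Step. Take $m$ from (3) for $I_{\tau_n}-I_{\tau_{n-1}}$, and take $a(\ell)=\ell(\alpha)$, $J=[\tau_{n-1},\tau_n]$, $q(t)=|\alpha_t|^2/2$, $M=1/2$ and $\Lambda=2n\vee T$.*
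4. *If $\tau_n=T$, output the path. Otherwise increase $n$ by one and go to step 2.*

*Proof that* (iii) ⇒ (iv). The density used in step 3 is $L_{\tau_n}(\alpha)/L_{\tau_{n-1}}(\alpha)$. By optional stopping, its conditional mean given $\mathcal F_{\tau_{n-1}}$ is one. Lemma 1 and induction show that the path after stage $n$ has law $L_{\tau_n}(\alpha)\mathbb W$. This law agrees with $\mathbb Q_\alpha$ on subsets of $\{\tau_n=T\}$. By Proposition 1 these events increase to a set of full measure under $\mathbb W$, and so under $\mathbb Q_\alpha$. Each stage makes finitely many measurements. □

## 4. The case when the Itô integral is unbounded

We now prove (ii) ⇒ (iii). The idea is to run the algorithm on a Gaussian random drift. A small perturbation $f$ of that drift can be hidden from finitely many measurements by a correction of finite rank. The probability of this correction is bounded below uniformly in $f$. So the algorithm cannot avoid paths that $f$ makes very unlikely.

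If $V$ is finite-dimensional then (iii) is trivial, so assume that it is not. Let $(a_j)$ be dense in the unit sphere, let $(g_j)$ be independent standard normal variables, and set

$$G=\sum_{j\ge1}4^{-j}g_ja_j.$$

The series converges in $V$, and $\mathrm E\|G\|\le1/3$. In particular $\mathrm P[\|G\|\le1/2]>0$. The form $\mathrm E[\ell(G)\ell'(G)]$ is an inner product on $V^*$.

Take a properly weighted algorithm. Apply the Gram–Schmidt procedure in this inner product to its measurements as they are made, obtaining $\lambda_1,\lambda_2,\dots$. If a measurement lies in the span of the earlier ones, or if the algorithm has stopped, use instead the first member of a fixed linearly independent sequence that lies outside the span.

Put $\xi_n=\lambda_n(\alpha)$. The original answers can be computed from the $\xi_n$. Thus $\lambda_n$ is a Borel function of $(U,\xi_1,\dots,\xi_{n-1})$. The event $\{N\le k\}$, and the output $(\hat Y,w)$ on that event, are determined by $U$ and $\xi=(\xi_1,\dots,\xi_k)$.

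The following is a form of the standard description of Gaussian measures under adaptive information (Traub *et al.* 1988, Chapter 6). Let $\varphi$ be the standard normal density.

**Proposition 2.** *Fix $k$ and $f\in V$, and run the algorithm on $\alpha=f+G$. Given $U$, the vector $\xi$ has density $\prod_{n\le k}\varphi(\xi_n-\lambda_n(f))$. Moreover,*

$$\alpha=f+\sum_{n\le k}\{\xi_n-\lambda_n(f)\}e_n+R.\tag{4}$$

*Here $e_n\in V_1$ is a function of $\lambda_n$ alone. The conditional law of $R$ given $(U,\xi)$ is a function of $\lambda_1,\dots,\lambda_k$ that does not depend on $f$.*

*Proof that* (ii) ⇒ (iii). For positive integers $k$ and $M$, define an event in the variables $(U,\xi,R)$ by

$$H=\Big\{N\le k,\ \max_{n\le k}\big(|\xi_n|\vee\|\lambda_n\|\big)\le M,\ \Big\|\sum_{n\le k}\xi_ne_n+R\Big\|\le\frac12\Big\}.$$

Write $\mathrm E_f$ for expectation in the run on $f+G$. Define a measure on paths by $\nu(A)=\mathrm E_0[w;H,\hat Y\in A]$.

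Let $\eta=1/(2+2kM)$ and $\|f\|\le\eta$. On $H$, the drift (4) has norm at most $1/2+\eta(1+kM)=1$. Also $|\lambda_n(f)|\le1/(2k)$ on $H$, so

$$\prod_{n\le k}\frac{\varphi(\xi_n-\lambda_n(f))}{\varphi(\xi_n)}\ge\exp\Big\{-\frac M2-\frac1{8k}\Big\}\ge e^{-M}.$$

The output is the same function of $(U,\xi)$ in both runs. Proposition 2 and proper weighting therefore give

$$\nu(A)\le e^M\,\mathrm E_f[w;\|f+G\|\le1,\hat Y\in A]=e^M\,\mathrm E[\mathbb Q_{f+G}(A);\|f+G\|\le1].\tag{5}$$

For $\|\theta\|\le3/2$, equation (2) shows that $L_T(f+\theta)\le L_T(\theta)\exp\{I_T(f)+T\}$. Let $\bar{\mathbb Q}=\mathrm E[\mathbb Q_G;\|G\|\le3/2]$, a finite measure equivalent to $\mathbb W$. Then (5) implies

$$\frac{d\nu}{d\bar{\mathbb Q}}\le\exp\{M+T+I_T(f)\}\qquad\text{almost surely.}$$

The left-hand side does not involve $f$. Apply the inequality to the countably many $f$ in the symmetric set $\eta D$. We find that $\sup_D|I_T|<\infty$ almost everywhere on the set where $d\nu/d\bar{\mathbb Q}>0$. Hence $\nu(A_\infty)=0$, where $A_\infty=\{\sup_D|I_T|=\infty\}$.

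Let $M\to\infty$ and then $k\to\infty$. The algorithm stops almost surely on $\{\|G\|\le1/2\}$, so monotone convergence gives

$$\mathrm E[\mathbb Q_G(A_\infty);\|G\|\le1/2]=0.$$

Every $\mathbb Q_\alpha$ is equivalent to $\mathbb W$, and therefore $\mathbb W(A_\infty)=0$. This completes the proof of Theorem 1. □

## 5. The efficiency of the exact algorithm

For a homogeneous class, the existence of any algorithm, however slow, implies the existence of one with linear cost.

**Theorem 2.** *Suppose that $V$ is a space of functions on $\mathbf R^p$, that $\alpha_t=\alpha(Y_t)$, and that translations act isometrically on $V$. If the conditions of Theorem 1 hold for one horizon $T_0>0$, they hold for every $T$. For each norming set $K$ there is then an exact algorithm, using only $K$ and values of the drift, with*

$$\sup_{\alpha\in V_1}\mathrm E[N]\le C(1+T),$$

*where $C$ does not depend on $T$.*

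*Proof.* By Proposition 1, choose $\Lambda\ge T_0$ such that $\mathbb W[\sup_{t\le T_0}\|I_t\|\le\Lambda]\ge1/2$. By the strong Markov property and translation invariance, the norms of the increments of $I$ after a stopping time have the same conditional law as $(\|I_t\|)$.

In the Exact Algorithm, end each stage when the increment of $I$ first exceeds $\Lambda$ in norm, or after time $T_0$ if that is sooner. Each stage has conditional mean cost at most $3\Lambda e^\Lambda$. Its density is at least $e^{-2\Lambda}$, so it lasts the full time $T_0$ with conditional probability at least $e^{-2\Lambda}/2$. The mean number of stages needed to pass $T$ is thus at most $2e^{2\Lambda}\lceil T/T_0\rceil$. □

### 5.1. Small noise

Now consider

$$dX_t=\{b(X_t)+\sigma(X_t)\alpha(X_t)\}\,dt+\varepsilon\sigma(X_t)\,dB_t.\tag{6}$$

Let $k=\lceil\gamma\rceil-1$. Denote by $\mathcal H^\gamma$ the set of $\alpha$ whose derivatives of orders $0,\dots,k$ are bounded by one, and whose $k$th derivatives are $(\gamma-k)$-Hölder with constant one.

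In the scalar case with additive noise, the first algorithm of BPR applied to $X/\varepsilon$ generally uses of order $T\varepsilon^{-2}$ Poisson points. Far fewer evaluations are needed.

**Theorem 3.** *Let $\gamma>\min(d,2)/2$, $0<\varepsilon\le1$ and $T\ge1$, and let $b$ and $\sigma$ be bounded and Lipschitz. There are constants $c,C>0$, independent of $\varepsilon$ and $T$, with the following properties.*

(a) *Some algorithm using only values of $\alpha$ simulates the path of (6) exactly for all $\alpha\in\mathcal H^\gamma$, with*

$$\mathrm E[N]\le CT\varepsilon^{-2/(2\gamma+1)}.$$

(b) *Let $b=0$ and let $\sigma$ be the identity. Suppose that an algorithm evaluates $\alpha$ and its derivatives at points, and that its output is within total variation distance $1/2$ of the law of the path for all $\alpha\in\mathcal H^\gamma$. Then*

$$\sup_{\alpha\in\mathcal H^\gamma}\mathrm E[N]\ge cT\varepsilon^{-2/(2\gamma+1)}-1.$$

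So, for additive noise, exactness costs only a constant factor more than crude approximation. Part (b) is proved in the Appendix.

*Proof of* (a). Put $h=\varepsilon^{2/(2\gamma+1)}$, so that $h^{\gamma+1/2}=\varepsilon$ and $\varepsilon^2\le h\le1$. We describe one stage, with time counted from its start.

Take the cube of side $h$ centred at the current position. For $j\ge0$, partition it into dyadic cubes of side $r_j=2^{-j}h$. On each of these, interpolate $\alpha$ on a grid of $(k+1)^d$ points by a polynomial of degree at most $k$ in each variable. Call the result $\alpha_j$. Taylor's theorem gives $|\alpha-\alpha_j|\le Cr_j^\gamma$.

Expanding $\alpha_j-\alpha_{j-1}$ in the Lagrange basis of each cube of level $j$, we obtain

$$\alpha-\alpha_0=\sum_sa(s)u_s.$$

Each cube $Q$ of level $j\ge1$ carries a fixed number of indices $s$. The functions $u_s$ are known and satisfy $|u_s|\le Cr_j^\gamma1_Q$. Each coefficient $a(s)\in[-1,1]$ is computed from a bounded number of values of $\alpha$.

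Compute $\alpha_0$, and propose from (6) with $\alpha_0$ in place of $\alpha$. Let $W$ be the Brownian motion driving the proposal. Stop at the time $\zeta$ equal to the minimum of $\kappa h$ and the exit time from the large cube. Since $\varepsilon\sqrt h\le h$, a small constant $\kappa\le1$ ensures that $\mathrm P[\zeta=\kappa h]\ge3/4$. Define

$$m_s(t)=\varepsilon^{-1}\int_0^{t\wedge\zeta}u_s(X)\cdot dW.$$

Let $n_j$ be the number of cubes of level $j$ visited before $\zeta$. If $d=1$ then $n_j\le2^j$. In general, cut $[0,h]$ into $4^j$ equal intervals. On each, the oscillation of the stopped proposal has $d$th moment at most $Cr_j^d$. Hence $\mathrm E[n_j]\le C2^{j\min(d,2)}$ in all cases.

If $O_Q$ is the time spent in $Q$, then $\sum_Q\sqrt{O_Q}\le\sqrt{hn_j}$, where the sum is over level $j$. The Burkholder–Davis–Gundy inequality now yields

$$\mathrm E\sum_s\sup_t|m_s(t)|\le C\varepsilon^{-1}h^{\gamma+1/2}\sum_{j\ge1}2^{-j\{\gamma-\min(d,2)/2\}}\le C.$$

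In particular $\sum_s|m_s(t)|$ is continuous in $t$. Let $\tau$ be the minimum of $\zeta$ and the time at which this sum reaches $\Lambda$. For a large constant $\Lambda$, we have $\mathrm P[\tau=\kappa h]\ge1/2$.

Up to time $\tau$, the density of the target with respect to the proposal is

$$\exp\Big\{\sum_sa(s)m_s(\tau)-\int_0^\tau\frac{|\alpha-\alpha_0|^2(X_t)}{2\varepsilon^2}\,dt\Big\}.$$

The last integrand is at most $C/h$. After enlarging $\Lambda$ if necessary, Lemma 1 simulates the stage with bounded mean cost. The density is at least $e^{-2\Lambda}$, so the accepted stage has length $\kappa h$ with probability at least $e^{-2\Lambda}/2$. The mean number of stages needed to pass $T$ is therefore at most $CT/h$. □

## 6. Application: continuously differentiable drifts

**Theorem 4.** *Let $p=d\ge2$, $V=C_0^1(\mathbf R^d,\mathbf R^d)$ and $\alpha_t=\alpha(Y_t)$. For every $T>0$,*

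$$\sup_{\alpha\in D}\Big|\int_0^T\alpha(Y_t)\cdot dY_t\Big|=\infty\qquad\mathbb W\text{-almost surely.}$$

*Consequently no exact or properly weighted algorithm exists for $dX=\alpha(X)\,dt+dB$ on the unit ball of $C_0^1$, or on any larger class, such as the drifts that are bounded and Lipschitz with given constants at least as large.*

By the first example of Section 2, an exact algorithm does exist for the gradients in this ball. At this level of regularity, the gradient assumption in BPR cannot be dropped by any method in our model.

The proof needs a canonical form for the first-order part of a distribution. Let $\mathcal M$ be the space of finite $\mathbf R^2$-valued measures on $\mathbf R^2$, with the total variation norm. By the Hahn–Banach theorem, each $S\in C_0^1(\mathbf R^2)^*$ can be written as

$$S(f)=\int\nabla f\cdot d\mu+\int f\,d\nu,\tag{7}$$

with $\mu\in\mathcal M$ and $\nu$ a finite signed measure. The construction behind the next proposition is essentially the decomposability bundle of Alberti and Marchese (2016). A direct proof is in the Appendix.

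**Proposition 3.** *There is a linear, weak\* Borel map $S\mapsto\mu[S]\in\mathcal M$ such that:*

(a) *$\|\mu[S]\|$ is the infimum of $\|\mu\|$ over the representations (7);*

(b) *$\mu[S]$ is concentrated on the support of $S$;*

(c) *if $S'(f)=S(f(c\,\cdot+y))$ with $c>0$, then $\mu[S']$ is $c$ times the image of $\mu[S]$ under $x\mapsto cx+y$.*

We also use a theorem on Brownian windings. Close a planar Brownian path on $[0,1]$ by its chord, and let $A_n$ be the area of the set of points around which it winds at least $n$ times. Then

$$nA_n\to1/(2\pi)\qquad\text{almost surely.}\tag{8}$$

This is contained in Theorem 1.5 of Sauzedde (2022), which refines a result of Werner (1994).

*Proof of Theorem 4.* It suffices to treat $d=2$. In higher dimensions, multiply a planar field by a cut-off function of the remaining coordinates that equals one on a large ball.

Let $\pi(t)=\mathbb W[\sup_{s\le t}\sup_D|I_s|<\infty]$. By scaling, $\pi$ is constant. By the Markov property, $\pi(2t)=\pi(t)^2$. So $\pi$ is $0$ or $1$, and by Proposition 1 we need only exclude $\pi=1$. Suppose that $\pi=1$.

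*Step 1: the Stratonovich current.* Fix $i\in\{1,2\}$. For a deterministic interval $J$ and scalar $f$, put

$$S_J(f)=\int_Jf(Y)\circ dY^i.$$

The Itô correction is bounded by $|J|\,\|\nabla f\|_\infty$, so $S_J\in C_0^1(\mathbf R^2)^*$ almost surely.

The map $x\mapsto\delta_x$ into the Sobolev space $H^{-5}$ has three bounded derivatives. Hence $S_J$ is the limit in probability, in $H^{-5}$, of its trapezoidal sums. It follows that $S_J$ is additive in $J$, is supported on $Y(J)$, commutes with translations of the path, and changes sign under time reversal.

Write $\mu_J=\mu[S_J]$. These properties pass to $\mu_J$ by Proposition 3. By Brownian scaling, $\mu_{[0,t]}$ is distributed as $t$ times the image of $\mu_{[0,1]}$ under $x\mapsto\sqrt t\,x$.

*Step 2: $\mu_{[0,1]}=0$.* The path does not visit the origin during $[1/2,1]$, so $\mu_{[0,1]}(\{0\})=\mu_{[0,1/2]}(\{0\})$. The right-hand side is distributed as half the left-hand side, so both vanish. By time reversal, $\mu_J$ has no atom at the final point of the path on $J$.

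Split $[0,1]$ into equal intervals $J_1,\dots,J_n$. Given the path up to time $l/n$, each point other than $Y_{l/n}$ has probability zero of being visited later. By Fubini's theorem, $|\mu_{J_l}|$ gives no mass to $Y([l/n,1])$. The measures $\mu_{J_l}$ are therefore mutually singular, and

$$\|\mu_{[0,1]}\|=\sum_l\|\mu_{J_l}\|.$$

Thus the finite non-negative variable $\|\mu_{[0,1]}\|$ is distributed as the average of $n$ independent copies of itself, for every $n$. By the strong law of large numbers it equals a finite constant $v$.

The total mass $\mu_{[0,1]}(\mathbf R^2)$ is then bounded, and it has the same averaging property. So it too is constant. Time reversal changes its sign, so it is zero. Hence each $\mu_{J_l}$ has total mass zero. For $g\in C_0(\mathbf R^2)$ we obtain

$$\Big|\int g\,d\mu_{[0,1]}\Big|\le v\max_l\operatorname*{osc}_{Y(J_l)}g\longrightarrow0\qquad(n\to\infty).$$

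This proves that $\mu_{[0,1]}=0$.

*Step 3: contradiction.* Let $S^1,S^2$ denote the currents on $[0,1]$ for $i=1,2$. By Step 2 and Proposition 3(a), for every $\eta>0$ they have representations (7) with $\|\mu^i\|\le\eta$.

Let $k(x)=(-x_2,x_1)/|x|^2$ and $k_\rho(x)=k(x)\chi(x/\rho)$. Here $\chi$ is smooth, vanishes near the origin, and equals one outside the unit disc. By the Stratonovich chain rule and Fubini's theorem, for almost every $z$ the angle swept by the path around $z$ is

$$\Theta(z)=\sum_iS^i\big(k^i_\rho(\cdot-z)\big)$$

for all sufficiently small rational $\rho$. Consequently

$$|\Theta(z)|\le\sum_i\sup_\rho\Big|\int\nabla k^i_\rho(x-z)\cdot\mu^i(dx)\Big|+C\sum_i\int\frac{|\nu^i|(dx)}{|x-z|}.$$

The kernel $\nabla k^i$ is smooth away from the origin, homogeneous of degree $-2$, and has mean zero on circles. Also $\nabla k^i_\rho$ differs from its sharp truncation at radius $\rho$ by at most $C\rho^{-2}1_{\{|x|\le\rho\}}$.

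The maximal singular integral and the Hardy–Littlewood maximal function are of weak type $(1,1)$ (Stein 1970, Chapters I and II). These bounds extend to finite measures by mollification and Fatou's lemma. So the first sum exceeds $\lambda$ on a set of area at most $C\eta/\lambda$. The second sum belongs to weak $L^2$, so it exceeds $\lambda$ on a set of area $O(\lambda^{-2})$.

Since $\eta$ is arbitrary, $\lambda\operatorname{area}\{|\Theta|>\lambda\}\to0$ as $\lambda\to\infty$. But the winding number differs from $\Theta/2\pi$ by at most $1/2$, so this contradicts (8).

The assertion about algorithms follows from Theorem 1. □

## 7. Conclusions

For Banach classes of bounded drifts and linear measurements, exact simulation of paths is equivalent to pathwise boundedness of the Itô integral. Whenever it is possible, Poisson rejection sampling achieves it. Theorem 1 thus reduces a question about all algorithms to the study of one random linear functional.

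Our cost is the number of measurements. Drawing a proposal path and forming the measure in (3) do not involve the drift and are treated as free. This makes the negative results stronger, but it limits the positive ones: we have not shown that these operations can be done with finitely many arithmetic steps, as they can in BPR. Implementing Theorem 3(a) with total work of the same order is the main problem left open. We have also not treated unbounded drifts or nonlinear measurements.

## Appendix

**Proof of Proposition 1.** Let $A=\{\sup_D|I_T|\le\Lambda\}$. For $\alpha\in D$ we have $L_T(\alpha)\ge e^{-\Lambda-T/2}1_A$. Taking conditional expectations gives

$$e^{I_t(\alpha)}\ge L_t(\alpha)\ge e^{-\Lambda-T/2}\,\mathbb W[A\mid\mathcal F_t].$$

By continuity this holds for all $t$ and all $\alpha\in D$, outside one null set. A continuous non-negative martingale is absorbed at zero, so $\inf_t\mathbb W[A\mid\mathcal F_t]>0$ almost surely on $A$. Now use the symmetry of $D$, and let $\Lambda\to\infty$. □

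**Proof of Proposition 2.** The sequences $v_n=(4^{-j}\lambda_n(a_j))_{j\ge1}$ are orthonormal in $\ell^2$. Put

$$z_n=\langle v_n,g\rangle=\xi_n-\lambda_n(f),\qquad e_n=\sum_j4^{-j}v_{n,j}a_j.$$

Then $\|e_n\|\le1$.

We claim that, given $(U,z_1,\dots,z_n)$, the sequence $g-\sum_{i\le n}z_iv_i$ is distributed as $g'-\sum_{i\le n}\langle v_i,g'\rangle v_i$, where $g'$ is an independent copy of $g$. This is clear for $n=0$. If it holds for $n$, then $v_{n+1}$ is a unit vector that is fixed by the conditioning and orthogonal to $v_1,\dots,v_n$. So $z_{n+1}$ is conditionally standard normal and independent of the remaining component, which proves the claim for $n+1$.

Thus $z_1,\dots,z_k$ are independent standard normal variables, independent of $U$. Since $\lambda_n$ depends only on $U$ and earlier coordinates, the change of variables from $z$ to $\xi$ is a succession of translations. This gives the stated density. Finally, take $R=G-\sum_{n\le k}z_ne_n$. □

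**Proof of Theorem 3(b).** We use the classical device of disjoint bumps with random signs. Take $X_0=0$. Let $h=\varepsilon^{2/(2\gamma+1)}$, $\delta=Hh$ and $n=T/\delta$, where the constant $H\ge1$ is chosen below. By decreasing $c$, we may assume that $n$ exceeds any fixed constant.

Take a non-zero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, and put $\psi_v(x)=\psi(x/\delta-v)$ for $v\in\mathbf Z$. For signs $\theta_v$, let $\alpha_\theta$ have first component

$$\frac12+ah^\gamma\sum_v\theta_v\psi_v(x_1)$$

and all other components zero. For a small constant $a\le1/4$, every $\alpha_\theta$ belongs to $\mathcal H^\gamma$.

Write $X$ and $B$ for the first coordinates. Define a functional of the path by

$$Z_v=\frac1{\varepsilon\sqrt h}\int_0^T\psi_v(X)\Big(dX-\frac{dt}2\Big).$$

Under the drift $\alpha_\theta$ we have $Z_v=a\theta_vA_v+M_v$, where

$$A_v=\frac1h\int_0^T\psi_v^2(X)\,dt,\qquad M_v=\frac1{\sqrt h}\int_0^T\psi_v(X)\,dB.$$

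The $M_v$ are orthogonal, and $\sum_v\mathrm E[M_v^2]\le Hn$.

Let $\Psi$ be the periodic extension of $\psi^2$, and let $q>0$ be its mean. The function $\int_0^x\Psi(y/\delta)\,dy$ differs from $qx$ by at most $\delta$. Apply Itô's lemma to it, and use that the drift lies in $[1/4,3/4]$ and that $\varepsilon^2/\delta\le1/H$. This gives

$$h\sum_vA_v\ge\frac{qT}4-\frac{T\|\Psi'\|_\infty}{2H}-\delta+\varepsilon\int_0^T\{q-\Psi(X/\delta)\}\,dB.$$

Choose $H$ so that the second term is at most $qT/8$ in size. We have $\delta=T/n$, and the last term has variance at most $T^2/n$. By Chebyshev's inequality, $\sum_v\theta_vZ_v\ge c_1n$ with probability at least $9/10$ for large $n$, where $c_1>0$ is a constant.

For $u\ge8\delta$ we have $\mathrm P[X_{s+u}-X_s\le\delta]\le\exp\{-u/(128\varepsilon^2)\}$. Hence

$$\mathrm E\sum_vA_v^2\le2h^{-2}T(8\delta+128\varepsilon^2)\le Cn.$$

So, for a constant $C_1$, the event

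$$\mathcal E_\theta=\Big\{\sum_v\theta_vZ_v\ge c_1n,\ \sum_vZ_v^2\le C_1n\Big\}$$

has probability at least $4/5$ under the target. It therefore has probability at least $3/10$ for the output of the algorithm.

Now let the signs be independent and uniform. An evaluation depends on at most one sign, and we reveal that sign. Given the seed and the revealed signs, the output is fixed and the other signs remain independent and uniform.

Suppose that $N\le c_1^2n/(4C_1)$ and $\sum Z_v^2\le C_1n$. By the Cauchy–Schwarz inequality, the revealed terms contribute at most $c_1n/2$ to $\sum\theta_vZ_v$. The remaining terms have conditional mean zero and conditional variance at most $C_1n$. Thus

$$\mathrm P[\mathcal E_\theta,\ N\le c_1^2n/(4C_1)]\le4C_1/(c_1^2n).$$

For large $n$, it follows that $N>c_1^2n/(4C_1)$ with probability at least $1/5$. □

**Proof of Proposition 3.** Let $\mathcal N_0$ be the set of $\mu\in\mathcal M$ whose divergence is a finite measure, and let $\mathcal N$ be its norm closure. The measures $\mu$ that can occur in (7) for a given $S$ form a coset of $\mathcal N_0$.

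By the product rule, $\mathcal N_0$ is stable under multiplication by test functions. These are dense in $L^1(|\mu|)$, so $\mathcal N$ is stable under multiplication by bounded Borel functions.

For a finite positive measure $\lambda$, the set $\{u\in L^2(\lambda;\mathbf R^2):u\lambda\in\mathcal N\}$ is therefore a closed subspace that is stable under such multiplications. Its orthogonal projection commutes with them, and so acts pointwise through orthogonal projections $P_\lambda(x)$ of $\mathbf R^2$. By truncation, for $u\in L^1(\lambda;\mathbf R^2)$ we have $u\lambda\in\mathcal N$ if and only if $P_\lambda u=u$ almost everywhere. This characterization shows that $P_\lambda=P_{\lambda'}$, $\lambda$-almost everywhere, whenever $\lambda\ll\lambda'$.

Hence $\Pi(u\lambda)=(u-P_\lambda u)\lambda$ is a well-defined linear map on $\mathcal M$. It has kernel $\mathcal N$ and commutes with multiplication by bounded Borel functions. By Pythagoras' theorem applied pointwise, $\Pi\mu$ is the unique element of least norm in $\mu+\mathcal N$.

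Set $\mu[S]=\Pi\mu$ for any $\mu$ in (7). Linearity and (a) follow at once. Property (c) follows from the uniqueness of the minimizer. If a test function $g$ vanishes near the support of $S$, the identity $S(gf)=0$ shows that $g\mu\in\mathcal N_0$. Thus $g\mu[S]=\Pi(g\mu)=0$, which proves (b).

It remains to check measurability. By (a) and the Hahn–Banach theorem,

$$\|\mu[S]\|=\lim_{r\to\infty}\sup\{|S(f)|:\|\nabla f\|_\infty+r\|f\|_\infty\le1\},$$

which is a Borel function of $S$. Write $S_\mu(f)=\int\nabla f\cdot d\mu$. The graph of $S\mapsto\mu[S]$ is the Borel set on which $\|\mu[S-S_\mu]\|=0$ and $\|\mu\|=\|\mu[S]\|$. A map between standard Borel spaces with Borel graph is Borel (Kechris 1995, Theorem 14.12). □

## References

Alberti, G. and Marchese, A. (2016) On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.*, **26**, 1–66.

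Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2006) Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, **12**, 1077–1098.

Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2008) A factorisation of diffusion measure and finite sample path constructions. *Methodol. Comput. Appl. Probab.*, **10**, 85–104.

Beskos, A. and Roberts, G.O. (2005) Exact simulation of diffusions. *Ann. Appl. Probab.*, **15**, 2422–2444.

Blanchet, J., Chen, X. and Dong, J. (2017) ε-strong simulation for multidimensional stochastic differential equations via rough path analysis. *Ann. Appl. Probab.*, **27**, 275–336.

Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Blanchet, J. and Zhang, F. (2020) Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.*, **52**, 1003–1034.

Chen, F., Chewi, S., Rakhlin, A. and Zhang, M.S. (2026) Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

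Chen, N. and Huang, Z. (2013) Localization and exact simulation of Brownian motion-driven stochastic differential equations. *Math. Oper. Res.*, **38**, 591–616.

Flandoli, F., Gubinelli, M., Giaquinta, M. and Tortorelli, V.M. (2005) Stochastic currents. *Stochastic Process. Appl.*, **115**, 1583–1601.

Flandoli, F., Gubinelli, M. and Russo, F. (2009) On the regularity of stochastic currents, fractional Brownian motion and applications to a turbulence model. *Ann. Inst. H. Poincaré Probab. Statist.*, **45**, 545–576.

Jacob, P.E. and Thiery, A.H. (2015) On nonnegative unbiased estimators. *Ann. Statist.*, **43**, 769–784.

Keane, M.S. and O'Brien, G.L. (1994) A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, **4**, 213–219.

Kechris, A.S. (1995) *Classical Descriptive Set Theory.* New York: Springer-Verlag.

Lyons, T.J. (1998) Differential equations driven by rough signals. *Rev. Mat. Iberoamericana*, **14**, 215–310.

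Parthasarathy, K.R. (1967) *Probability Measures on Metric Spaces.* New York: Academic Press.

Sauzedde, I. (2022) Lévy area without approximation. *Ann. Inst. H. Poincaré Probab. Statist.*, **58**. Theorem numbering follows arXiv:2101.03992.

Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton, NJ: Princeton University Press.

Talagrand, M. (1987) Regularity of Gaussian processes. *Acta Math.*, **159**, 99–149.

Traub, J.F., Wasilkowski, G.W. and Woźniakowski, H. (1988) *Information-Based Complexity.* Boston: Academic Press.

Werner, W. (1994) Sur les points autour desquels le mouvement brownien plan tourne beaucoup. *Probab. Theory Related Fields*, **99**, 111–144.
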